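\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The Inherent Sequentiality of Boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Known lower bounds for parallel boosting treat the weak learner as an oracle. We study the question for actual learning algorithms, with no restriction on how the strong learner operates. We prove, without any assumption, that weak and strong learning are equivalent in parallel if and only if \emph{every} efficiently learnable class of low-depth concepts can be learned in parallel. Under cryptographic and sequentiality assumptions, we also determine the cost of boosting: there is a class with a weak learner of advantage $\gamma$ for which every strong learner of polynomial size needs nearly $\gamma^{-2}$ times as much parallel time. This matches AdaBoost.
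\end{abstract}

\section{Introduction}
Boosting turns a learning algorithm that barely beats random guessing into an accurate one. AdaBoost~\cite{adaboost} and its descendants pay for this with a long chain of training rounds, each of which must wait for the one before it. Karbasi and Larsen~\cite{kl} asked whether many machines could shorten the chain. Their work and its successors~\cite{lwy,chl} show that this takes exponentially many calls to the weak learner, when the weak learner is an \emph{oracle}.

The oracles in those proofs are not learning algorithms. They know a uniformly random target concept, and they return hypotheses that are correlated with it outside the training data. No algorithm can do that. The lower bounds therefore do not exhibit a learning problem whose training is sequential. They leave open that whenever a fast weak learning \emph{algorithm} exists, so does a fast parallel strong learner, which might use the code of the weak learner or ignore it altogether. In this paper, we show that this would have drastic consequences.

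\paragraph{Weak to Strong Learning.}
We measure total work by circuit size and parallel time by circuit depth. Circuits have fan-in two and are non-uniform. A concept class is a sequence $\cC=(\cC_n)$, where $\cC_n$ is a set of functions $c:\{0,1\}^{\ell(n)}\to\{0,1\}$ and $\ell(n)\le\poly(n)$.

A \emph{learner} for $\cC_n$ is a probability distribution over circuits that read $m$ labeled examples and one test point and output a prediction. It has size $M$ and depth $\Delta$ if $m\le M$ and all its circuits have at most $M$ gates and depth at most $\Delta$. It has \emph{error} $\eps$ if, for every $c\in\cC_n$ and every distribution $\cD$, it errs with probability at most $\eps$ when all points are drawn independently from $\cD$ and labeled by $c$. It has \emph{advantage} $\gamma$ if it has error $1/2-\gamma$. By Hoeffding's inequality and a union bound over inputs, any distribution over circuits is approximated by a uniform choice among polynomially many of them, so these are essentially ordinary randomized circuits. The depth counts both training and prediction, since a learner could otherwise postpone its training. We place no restriction on the form of the hypothesis.

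A sequence of learners is \emph{efficient} if it has size $\poly(n)$, and a class is \emph{efficiently learnable} if it has an efficient learner with error $1/4$. Kearns and Valiant~\cite{kv} asked whether advantage $1/\poly(n)$ suffices for reaching any error, and Schapire~\cite{schapire} proved that it does. Quantitatively, AdaBoost turns a learner of size $M$, depth $\Delta$ and advantage $\gamma$ into one of error $\eps$, size $\poly(nM/(\gamma\eps))$ and depth
\begin{equation}\label{eq:ada}
\gamma^{-2}\cdot\Delta\cdot\polylog(nM/(\gamma\eps)).
\end{equation}
(Each round runs the weak learner several times in parallel and keeps the best hypothesis.)

\paragraph{Parallel Weak to Strong Learning.}
In the spirit of Vitter and Lin~\cite{vl}, call a learner \emph{parallel} if it is efficient and has depth $\polylog(n)$. A class is \emph{weakly learnable in parallel} if it has a parallel learner with advantage $1/\poly(n)$. It is \emph{strongly learnable in parallel} if for every $\eps$ it has a learner with error $\eps$, size $\poly(n/\eps)$ and depth $\polylog(n/\eps)$. A class is \emph{shallow} if its concepts have circuits of size $\poly(n)$ and depth $\polylog(n)$. Only shallow classes can be weakly learnable in parallel, because each concept is a majority of polynomially many weak hypotheses~\cite{freund}.

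Our first theorem concerns the parallel version of the question of Kearns and Valiant. It makes no assumptions.
\begin{theorem}\label{thm:complete}
The following statements are equivalent.
\begin{enumerate}
\item Every class that is weakly learnable in parallel is strongly learnable in parallel.
\item Every class that is weakly learnable in parallel has a parallel learner with error $0.49$.
\item Every shallow class that is efficiently learnable is strongly learnable in parallel.
\end{enumerate}
\end{theorem}
Boosting thus plays the role in learning that $\mathsf{P}$-complete problems play in computation. If it can be parallelized, even just to $51\%$ accuracy, then so can all efficient learning of shallow concepts. The proof also gives a separation.
\begin{corollary}\label{cor:sep}
If $\mathsf{P}\not\subseteq\mathsf{NC}/\mathrm{poly}$ and there is a pseudorandom function in $\mathsf{NC}/\mathrm{poly}$, then some class is weakly learnable in parallel but has no parallel learner with error $0.49$.
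\end{corollary}
Such pseudorandom functions follow from the hardness of factoring, decisional Diffie--Hellman or learning with errors~\cite{nr,bpr}. Hypotheses of both kinds are needed. Statement~3 holds if $\mathsf{P}\subseteq\mathsf{NC}/\mathrm{poly}$, and it also holds if all shallow classes are learnable in parallel.

\paragraph{The Exact Cost of Boosting.}
Corollary~\ref{cor:sep} leaves room for polynomial improvements on~\eqref{eq:ada}. Our second theorem excludes them under two assumptions. Here and throughout, security is against circuits of polynomial size.
\begin{itemize}
\item[(A1)] Indistinguishability obfuscation and injective length-doubling pseudorandom generators exist.
\item[(A2)] There are functions $f_n:\{0,1\}^n\to\{0,1\}^n$ with polynomial size circuits such that, for every polynomial $t$, every polynomial size circuit family for the $t(n)$-fold iterate of $f_n$ has depth at least $t(n)$ for infinitely many $n$.
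\end{itemize}
Obfuscation is known from well-studied assumptions~\cite{jls}. Assumption (A2) is a worst-case form of the sequentiality assumption behind time-lock puzzles, for which repeated modular squaring is the classic candidate~\cite{rsw}.

\begin{theorem}\label{thm:tight}
Assume (A1) and (A2). For every $\alpha>0$, there is a class that has an efficient learner of depth $\Delta=\Delta(n)$ and advantage $\gamma=n^{-\Theta(1)}$, but for which every efficient learner with error $0.49$ needs depth at least
\[
\gamma^{-2+\alpha}\cdot\Delta
\]
for infinitely many $n$.
\end{theorem}
The exponent in~\eqref{eq:ada} is therefore optimal among all algorithms, whatever polynomial number of examples and processors they use.

\paragraph{Previous Lower Bounds and Related Work.}
Freund~\cite{freund} showed that boosting needs $\Omega(\gamma^{-2}\ln(1/\eps))$ oracle calls. Long and Servedio~\cite{ls} extended the $\gamma^{-2}$ bound to parallel rounds for boosters that reweigh by filtering. Karbasi and Larsen~\cite{kl} removed that restriction and proved a bound of order $\gamma^{-1}$, unless exponentially many calls are made. Lyu, Wu and Yang~\cite{lwy} raised it to $\gamma^{-2}$, and da Cunha, H{\o}gsgaard and Larsen~\cite{chl} essentially determined the tradeoff between rounds and calls. These bounds are unconditional, but all of them concern oracles. The number of calls can be reduced when the weak hypotheses or the concepts have additional structure~\cite{aghm,pt}.

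Two lower bounds for concrete classes are close in spirit to ours. Blanc, Hayderi, Koch and Tan~\cite{bhkt} proved a $\tilde\Omega(\gamma^{-2})$ overhead in \emph{sample size} when the weak learner only has to handle smooth distributions. Fischlin~\cite{fischlin} used one-way functions to show that membership queries cannot be parallelized. Neither result concerns the depth of boosting.

We borrow several tools. Placing public information in every example goes back to Kearns and Valiant~\cite{kv}, and deriving pseudorandomness from hardness of learning to Blum et al.~\cite{bfkl}. Our ``routes'' are Yao's secret sharing scheme for monotone circuits (see~\cite{vinod}), used much as garbled circuits are used in the time-lock puzzles of Bitansky et al.~\cite{timelock}. Our ``boxes'' adapt Naor's commitments~\cite{naor}. We also use Sudan's list decoding~\cite{sudan} and the punctured programs of Sahai and Waters~\cite{sw}. Revealing labels on small hidden sets is the idea behind the oracle of~\cite{kl}, and revealing slightly biased votes is the idea behind~\cite{freund,ls,lwy}. What is new is a way for an \emph{algorithm} to play the part of these oracles: we arrange that any sample on which a hypothesis fails encodes the key to the next hypothesis.

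\section{Completeness of Boosting}\label{sec:complete}
This section proves Theorem~\ref{thm:complete} and Corollary~\ref{cor:sep}. We first collect three tools that are also used in Section~\ref{sec:tight}. We then define the hard class, explain why it is hard, and give the proofs.

\paragraph{Basic Setup.}
For a prime $q\ge\kappa$, we read a string $P\in\{0,1\}^\kappa$ as the coefficients of a polynomial over $\F_q$ of degree less than $\kappa$. Its graph is $G(P)=\{(t,P(t)):t\in\F_q\}$. The first tool assigns a small set $A(P)$ to every $P$, so that $P$ can be found from any sufficiently many points that avoid $A(P)$. It is proved in Appendix~\ref{app:decode}.

\begin{lemma}\label{lem:avoid}
Let $\lambda,\kappa\ge1$ be integers, let $0<\rho<1$, and let $q>6\kappa^2\lambda/\rho$ be prime. There are an integer $r_0\le\poly(q)$ and a random map $\Gamma$ from $\{0,1\}^\lambda$ to subsets of $\F_q^2$, described by $\poly(q)$ bits, such that the sets
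$A(P)=\{x:\Gamma(x)\cap G(P)\ne\emptyset\}$
satisfy the following.
\begin{enumerate}
\item For all $x$ and all $P\in\{0,1\}^\kappa$, we have $\Pr_\Gamma[x\in A(P)]\le\rho$.
\item With probability at least $1-2^{-\lambda}$, the map $\Gamma$ is \emph{good}: given $\Gamma$ and any $r_0$ distinct strings, a fixed decoder outputs a list containing every $P$ for which $A(P)$ contains none of the strings.
\end{enumerate}
The decoder and the test $x\in A(P)$ have size $\poly(q)$ and depth $\polylog(q)$.
\end{lemma}

Our examples are triples $(\pi,x,z)$ of bit strings. We call $\pi$ the \emph{header} and $x$ the \emph{tag}. A class is \emph{tagged} if every concept $c$ has a header $\pi$ such that $c$ is $0$ on all other headers and, for each $x$, the map $z\mapsto c(\pi,x,z)$ is a constant, a bit of $z$ or the negation of a bit of $z$.

An \emph{$(r,\theta)$-core} for a tagged class is a circuit that receives the header $\pi$ of the target, $r$ labeled examples and a test point, and outputs the predictions of a list of hypotheses. It must have the following property. Suppose the examples are drawn independently from a distribution $\cD'$ that is supported on the header $\pi$ and gives each tag probability at most $1/(10r^2)$. Then with probability at least $0.7$, some hypothesis in the list has error at most $1/2-\theta$ under $\cD'$. Note that for such a $\cD'$, the $r$ tags are distinct with probability at least $0.95$.

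Frequent tags can be memorized, so a core is all that a weak learner needs. We verify this in Appendix~\ref{app:core}.
\begin{lemma}\label{lem:core}
A tagged class with an $(r,\theta)$-core, where $\theta\le1/20$, has a learner with advantage $\theta/4$. Its size $M$ is polynomial in $r$, $1/\theta$, the length of an example and the size of the core. Its depth exceeds that of the core by $\polylog(M)$.
\end{lemma}

The last tool uses the mistakes of a learner to evaluate a function.
\begin{lemma}\label{lem:fix}
Let $\Phi:\{0,1\}^j\to\{0,1\}$ with $j\ge 2$, and let $\cA$ be a learner of size $M$ and depth $\Delta$. Consider an experiment that takes $w\in\{0,1\}^j$ and randomness independent of $w$, and produces an input for $\cA$ and a test label. Assume that once the randomness is fixed, the test label is fixed and each input bit depends on at most one bit of $w$. If $\cA$ errs with probability at most $0.492$ whenever $\Phi(w)=1$, and at least $0.494$ whenever $\Phi(w)=0$, then $\Phi$ has a circuit of size $M\poly(j)$ and depth $\Delta+O(\ln j)$.
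\end{lemma}
\begin{proof}
Run $O(j)$ independent copies of the experiment and of $\cA$, and compare the fraction of mistakes with $0.493$. By Hoeffding's inequality, this gives $\Phi(w)$ except with probability less than $2^{-j}$. Hence one choice of all the randomness works for every $w$, and we hardwire it.
\end{proof}

By pushing negations to the inputs, we write a circuit with $g$ gates as a list of $O(g)$ \emph{nodes}. Each node is a literal of the input $w$, or the AND or OR of one or two distinct earlier nodes, called its parents. The last node is the output. Given $w$, each node is true or false.

\paragraph{Hard Concept Class.}
Fix a circuit $F:\{0,1\}^s\times\{0,1\}^\ell\to\{0,1\}$, whose first argument we call a key, and an integer $T\ge11$. We define a tagged class $\cK(F,T)$. Set
\[
\kappa=Ts,\qquad \lambda=T\ell,\qquad \rho=1/(100T),\qquad t=s+T+10,
\]
and let $q$ be the smallest prime allowed by Lemma~\ref{lem:avoid}. We split each $P\in\{0,1\}^\kappa$ into \emph{pads} $P[1],\dots,P[T]$ of $s$ bits. A tag is $x=(x_1,\dots,x_T)\in(\{0,1\}^\ell)^T$, and $z\in\{0,1\}^T$.

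A header consists of a map $\Gamma$, a $t\times(s+\kappa)$ matrix $R$ over $\F_2$, and the following for each node $v\in\{1,\dots,T\}$.
\begin{itemize}
\item A \emph{box}, which is a sequence of $s+\kappa+t$ pairs $(\xi_i,b_i)\in\{0,1\}^\ell\times\{0,1\}$. A key $e$ \emph{opens} the box to the content $\omega\in\{0,1\}^{s+\kappa}$ if $(b_i\oplus F(e,\xi_i))_i=(\omega,R\omega)$.
\item Two slots, each empty or holding a \emph{route} $(I,\tau)$, where $I\subseteq\{1,\dots,v-1\}$, $|I|\le2$ and $\tau\in\{0,1\}^s$.
\end{itemize}
A node is \emph{live} if some key opens its box. The header is \emph{valid} if
\begin{itemize}
\item[(V1)] the box of each live node $v$ opens to a unique content, written $(k_v,P_v)\in\{0,1\}^s\times\{0,1\}^\kappa$;
\item[(V2)] node $T$ is live, and each live $v$ has a route $(I,\tau)$ such that all nodes in $I$ are live and the key $\tau\oplus\bigoplus_{p\in I}P_p[v]$ opens the box of $v$;
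\item[(V3)] $\Gamma$ is good.
\end{itemize}
The \emph{region} of a live node $v<T$ is $A_v=A(P_v)$, and $A_T$ is the set of all tags. The class $\cK(F,T)$ has one concept $c_\pi$ for each valid header $\pi$. It is $0$ on other headers, and
\[
c_\pi(\pi,x,z)=z_v\oplus F(k_v,x_v),\quad\text{where $v$ is the first live node with $x\in A_v$.}
\]

\paragraph{Intuition.}
The content of a box reveals the labels in a small region and helps to open later boxes. Most labels depend on the last box, so an accurate learner has to reach the end of the chain.

The difficulty lies with the weak learner. It must succeed on every distribution, including one from which the regions of the first $T/2$ nodes have been removed. It then has to open a box in the middle of the chain, and it has no time to walk there. But such a distribution gives itself away. Its samples avoid the earlier regions, so Lemma~\ref{lem:avoid} finds all the earlier strings $P_v$ at once, and one more step opens the box that is needed. In other words, the sequential work was done by whoever prepared the distribution, and the weak learner reads off the result.

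\paragraph{Formal Proof.}
The proof rests on three lemmas. The first gives the weak learner.
\begin{lemma}\label{lem:weak}
If $F$ has size $M_F$ and depth $\Delta_F$, then $\cK(F,T)$ has a learner with advantage $1/\poly(q)$, size $\poly(qM_F)$ and depth $O(\Delta_F)+\polylog(qM_F)$.
\end{lemma}

Consider a random pair $(k,\cD)$ of a key and a distribution on $\{0,1\}^\ell$. Draw the pair, and then draw $\xi_1,\dots,\xi_M$ independently from $\cD$. We call the random pair \emph{$(M,\Delta,\mu)$-secure} if no circuit with $M$ gates and depth $\Delta$ distinguishes $(\xi_i,F(k,\xi_i))_i$ from $(\xi_i,b_i)_i$ with advantage more than $\mu$, where the $b_i$ are independent uniform bits. The second lemma says that, given a secure pair, an accurate learner evaluates arbitrary circuits.
\begin{lemma}\label{lem:reduce}
Let $\cA$ be a learner for $\cK(F,T)$ with error $0.49$, size $M$ and depth $\Delta$. There are $M'=M\poly(q)$ and $\Delta'=\Delta+\polylog(q)$ such that the following holds. If an $(M',\Delta',1/(2000T))$-secure pair exists, then every circuit with $T$ nodes is equivalent to a circuit of size $M\poly(T)$ and depth $\Delta+O(\ln T)$.
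\end{lemma}

The third says that if no secure pair exists, then learning is easy anyway.
\begin{lemma}\label{lem:minimax}
For all $M,\Delta$ and $\mu>0$, either an $(M,\Delta,\mu)$-secure pair exists, or the class $\{F(k,\cdot):k\in\{0,1\}^s\}$ has a learner with size $M+O(1)$, depth $\Delta+O(1)$ and advantage $\mu/M$.
\end{lemma}

We derive the theorem and the corollary before proving the lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Statement 1 trivially implies statement 2, and the converse is~\eqref{eq:ada} with $\gamma=0.01$. A class that is weakly learnable in parallel is shallow and efficiently learnable, so statement 3 implies statement 1.

Now assume statements 1 and 2. Let $\cC$ be shallow, with an efficient learner $\mathcal{B}_n$ of error $1/4$. Let $F_n$ be a universal circuit whose keys include descriptions of all the concepts in $\cC_n$. Evaluating the described circuit layer by layer gives $F_n$ size $\poly(n)$ and depth $\polylog(n)$. Choose $T(n)\le\poly(n)$ so that every circuit of $\mathcal{B}_n$ can be written with exactly $T(n)$ nodes, adding unused literals if necessary.

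By Lemma~\ref{lem:weak}, the class $(\cK(F_n,T(n)))_n$ is weakly learnable in parallel. By statement 2, it has a parallel learner $\cA$ with error $0.49$. Lemma~\ref{lem:reduce} then provides $M'\le\poly(n)$ and $\Delta'\le\polylog(n)$. For each $n$, there are two cases.

If an $(M',\Delta',1/(2000T))$-secure pair exists, Lemma~\ref{lem:reduce} replaces every circuit of $\mathcal{B}_n$ by an equivalent one of size $\poly(n)$ and depth $\polylog(n)$. If none exists, Lemma~\ref{lem:minimax} gives a learner for $\cC_n$ of size $\poly(n)$, depth $\polylog(n)$ and advantage $1/(2000TM')$. Thus $\cC$ is weakly learnable in parallel, and by statement 1 it is strongly learnable in parallel.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sep}]
Let $F_n$ be the pseudorandom function. A uniform key, paired with the uniform distribution, is $(M',M',1/M')$-secure for every polynomial $M'$ and all large $n$. If statement 2 held, then Lemmas~\ref{lem:weak} and~\ref{lem:reduce}, applied for every polynomial $T$, would give $\mathsf{P}\subseteq\mathsf{NC}/\mathrm{poly}$.
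\end{proof}

\paragraph{The Weak Learner.}
\begin{proof}[Proof of Lemma~\ref{lem:weak}]
By Lemma~\ref{lem:core}, it suffices to give an $(r_0,1/(20Tr_0))$-core. It works as follows.
\begin{enumerate}
\item Run the decoder of Lemma~\ref{lem:avoid} on the $r_0$ tags to obtain a list $\Lambda$.
\item In parallel, for every node $v$, every route $(I,\tau)$ of $v$ and every choice of $Q_p\in\Lambda$ for $p\in I$, test whether $\tau\oplus\bigoplus_{p\in I}Q_p[v]$ opens the box of $v$. If some test succeeds, call $v$ \emph{recovered} and record its content.
\item For every $i\le T$ and bit $b$, list the hypothesis $h_{i,b}$. It predicts $z_v\oplus F(k_v,x_v)$ for the first recovered $v\le i$ with $x\in A_v$, and predicts $b$ if there is none.
\end{enumerate}
The size and depth are as claimed. Every recovered node is live, and by (V1) its recorded content is correct.

Call a live node \emph{light} if its region has probability less than $1/(10Tr_0)$ under $\cD'$. Node $T$ is not light. Let $j$ be the first live node that is not light. With probability at least $0.85$, the tags are distinct and avoid the regions of all light nodes. By (V3), the list $\Lambda$ then contains $P_v$ for every live $v<j$. By (V2), every live $v\le j$ is recovered.

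Hence $h_{j,b}$ agrees with $c_\pi$ on the union of the regions of the live nodes $v\le j$, and equals $b$ elsewhere. That union has probability at least $1/(10Tr_0)$. For one of the two values of $b$, the error is therefore at most $1/2-1/(20Tr_0)$.
\end{proof}

\paragraph{Evaluating Circuits With a Strong Learner.}
\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
Let $\Phi$ be a circuit with $T$ nodes. It reads at most $T$ variables, so we take its input to be $w\in\{0,1\}^T$. We run the following experiment.
\begin{enumerate}
\item Draw $\Gamma$ as in Lemma~\ref{lem:avoid}, and draw $R$ and $P_1,\dots,P_T$ uniformly. For each $v$, draw two independent copies $(e_v,\cD^{\mathrm{box}}_v)$ and $(k_v,\cD_v)$ of the secure pair. Let $A_v=A(P_v)$ for $v<T$, and let $A_T$ contain all tags.
\item Form the box of $v$ by drawing the $\xi_i$ from $\cD^{\mathrm{box}}_v$ and choosing the $b_i$ so that $e_v$ opens it to $(k_v,P_v)$.
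\item Give $v$ the routes $(I,\,e_v\oplus\bigoplus_{p\in I}P_p[v])$ for the following sets $I$. For an AND node, $I$ is the set of its parents. For an OR node, $I=\{p\}$ for each parent $p$. For a true literal, $I=\emptyset$. A false literal has no route. This completes the header $\pi$.
\item Generate each training example, and the test example, independently as follows. Draw a uniform label $y$ and draw $x_v\sim\cD_v$ for all $v$. Set $z_v=F(k_v,x_v)\oplus y$ if $x\in A_v$, and $z_v=F(k_v,x_v)$ otherwise. The example is $(\pi,x,z)$ with label $y$.
\end{enumerate}
Only the slots of the literals depend on $w$, so it remains to check the two error bounds in Lemma~\ref{lem:fix}.

Fix $w$. We go through the false nodes $v$ in increasing order and \emph{erase} each in two steps. First, we replace the bits $b_i$ in its box by uniform bits. Second, we replace $z_v$ in every example by a uniform bit. After this, $P_v$ occurs only through its pads in routes.

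Consider the first step for $v$. Since $v$ is false, each of its routes contains a false parent $p$, which has already been erased. The pad $P_p[v]$ occurs in this route and nowhere else. So the strings $\tau$ of $v$ are uniform and independent of everything else, and $(e_v,\cD^{\mathrm{box}}_v)$ affects only the box of $v$. A distinguisher can place its challenge pairs in this box, adding $(\omega,R\omega)$ to the bits for $\omega=(k_v,P_v)$, and report whether $\cA$ errs.

In the second step, $(k_v,\cD_v)$ affects only the examples. A distinguisher can use its challenge pairs in place of the pairs $(x_v,F(k_v,x_v))$, compute the regions containing each tag, form the strings $z$, and report whether $\cA$ errs.

In both cases, all other randomness is independent of the challenge and can be hardwired. The distinguishers thus have depth $\Delta+\polylog(q)$ and use $M\poly(q)$ gates and challenge pairs. These bounds define $\Delta'$ and $M'$. There are at most $2T$ steps, so erasing all false nodes changes the error probability of $\cA$ by at most $0.001$. We analyse the resulting experiment.

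Suppose $\Phi(w)=0$. Then node $T$ is erased. With probability at least $1-T\rho=0.99$, the test tag lies in no region of a true node. Conditioned on this, the test label is uniform and independent of the input to $\cA$. So $\cA$ errs with probability at least $0.495$, and hence at least $0.494$ in the original experiment.

Suppose $\Phi(w)=1$. A fixed key $e$ opens an erased box with probability $2^{-t}$. For a true node $v$, write $(F(e,\xi_i)\oplus F(e_v,\xi_i))_i=(d,d')$ with $d\in\{0,1\}^{s+\kappa}$. This vector is independent of $R$. The key $e$ opens the box to a content other than $(k_v,P_v)$ only if $d\ne0$ and $Rd=d'$, which has probability at most $2^{-t}$. Therefore, except with probability $T2^{s-t}+2^{-\lambda}<0.001$, the live nodes are exactly the true nodes and (V1) and (V3) hold. Then (V2) holds too, since every true node has a route consisting of true nodes.

Condition on the outcome of steps 1--3, with such a valid header. The examples are then independent and identically distributed, and each has label $y=c_\pi(\pi,x,z)$. So $\cA$ errs with probability at most $0.491$ overall, and hence at most $0.492$ in the original experiment.
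\end{proof}

\paragraph{Hardness of Learning Gives a Secure Pair.}
\begin{proof}[Proof of Lemma~\ref{lem:minimax}]
Consider the zero-sum game in which one player picks a circuit with $M$ examples, $M+O(1)$ gates and depth $\Delta+O(1)$, the other picks a pair $(k,\cD)$, and the payoff is the error probability. The first player has finitely many strategies, and the second has a compact set of strategies on which the payoff is continuous. By the minimax theorem, either the claimed learner exists, or there is a random pair against which every such circuit errs with probability greater than $1/2-\mu/M$.

In the latter case, the pair is secure. Suppose a distinguisher had advantage greater than $\mu$. Let $\beta_i$ be its acceptance probability when the first $i$ labels are correct and the others are uniform. After negating it if necessary, $\beta_i-\beta_{i-1}>\mu/M$ for some $i$. To predict, keep the first $i-1$ labels, put the test point in position $i$ with a uniform bit $b$, and randomize the remaining labels. Output $b$ if the distinguisher accepts and $1-b$ otherwise. This is correct with probability $1/2+\beta_i-\beta_{i-1}$. Fixing the random bits gives a contradiction.
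\end{proof}

\section{Optimality of AdaBoost}\label{sec:tight}
We now prove Theorem~\ref{thm:tight}. Hypotheses that reveal a $\gamma$ fraction of the labels exactly, as in Section~\ref{sec:complete}, cannot give more than about $\gamma^{-1}$ stages. We therefore let each stage reveal a noisy \emph{hint}, whose correlation with the label is about $\gamma$. An obfuscated program releases the secret of a stage when it is shown a labeled sample on which the hint fails.

A learner could make a hint fail simply by supplying wrong labels. The program cannot check all the labels, since it could then be used to find the label of the test point. So it checks them only on a small hidden set of \emph{traps}. The main point is that every sample accepted by the program already determines the secret: either it has many wrong labels that all avoid the traps, or it is correlated with the noise in the hint. This is what makes indistinguishability obfuscation sufficient.

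\paragraph{Cryptographic Tools.}
An indistinguishability obfuscator maps, in randomized polynomial time, each circuit to an equivalent circuit, such that obfuscations of equivalent circuits of equal size are indistinguishable.

Pseudorandom generators give puncturable pseudorandom functions $\Psi_k$ on $\{0,1\}^n$ with any polynomial output length~\cite{ggm,sw}. This means that for each $x^*$, one can derive from $k$ a punctured key that evaluates $\Psi_k$ at all other points, and given which $\Psi_k(x^*)$ is indistinguishable from uniform.

Let $\kappa=2n^2$. We need an injective \emph{check} $\chi:\{0,1\}^\kappa\to\{0,1\}^{3n^2}$ and new pads $P[0],P[1],\ldots\in\{0,1\}^\kappa$ such that, for uniform $P$, the check $\chi(P)$ together with any polynomial number of pads is indistinguishable from uniform. Write $P=(u_j,u'_j)_{j\le n}$ with $u_j,u'_j\in\{0,1\}^n$. Let $\chi(P)=(\mathrm{PRG}(u_j),u'_j)_{j}$, using the injective generator. Let $P[i]$ be the value at $i$ of a pseudorandom function with key $(\langle u_j,u'_j\rangle\bmod 2)_j$. By the Goldreich--Levin theorem~\cite{gl}, this key is indistinguishable from uniform given $\chi(P)$. Since $\chi(P)$ is itself pseudorandom, the required property follows.

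\paragraph{Construction.}
In this section, we write a label $b$ as the sign $(-1)^b$, the string $z$ is empty, tags have $n$ bits, and $n$ is sufficiently large. Let $T=n^d$ for a constant integer $d\ge1$, and let $L$ be a polynomial in $n$. Both are chosen later.

For $i\le n$, let $\Phi_i$ compute bit $i$ of the $TL$-fold iterate of $f_n$ on input $w$. We build it from $T$ consecutive \emph{stages} of $L$ iterations each. Every stage starts with its own $2n$ nodes, called \emph{checkpoints}, which hold the bits of the current state and their negations. The checkpoints of the first stage are the literals of $w$. Let $N=2nT$ be the number of checkpoints, let $q$ be a prime in $[N^{12},2N^{12}]$, and set
\[
\rho=\frac1{1000N},\qquad a=\left\lfloor\frac{\sqrt{q/N}}{1000}\right\rfloor,\qquad B=\lceil3\sqrt{nq}\,\rceil,\qquad r=q^3r_0 .
\]
Here $r_0$ comes from Lemma~\ref{lem:avoid} with $\lambda=n$.

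Given $i$ and $w$, we generate a concept as follows. Draw $\Gamma$ as in Lemma~\ref{lem:avoid}, a key $k\in\{0,1\}^\kappa$ for $\Psi$, and a uniform \emph{secret} $P_v\in\{0,1\}^\kappa$ for every node $v\ge1$ of $\Phi_i$. Also draw a function $g:\{0,1\}^n\to\{-1,1\}^{\F_q^2}$ of circuit size $\poly(q)$ whose values are uniform and $r$-wise independent.

Read $\Psi_k(x)$ as a label $c(x)\in\{-1,1\}$ followed by one vector in $\{-1,1\}^{\F_q^2}$ for each checkpoint $v$. Let $Z_v(x)$ be the coordinatewise product of that vector with $g(x)$. The hint of $v$ is
\[
h_v(x)=c(x)\,(a+S_v(x)),\qquad\text{where}\qquad S_v(x)=\sum_{u\in G(P_v)}Z_v(x)_u .
\]
The program $\Pi_v$ of a checkpoint $v$ answers two kinds of queries, and outputs $\bot$ in all other cases.
\begin{itemize}
\item \emph{Hint.} Given $(P,x)$ with $P=P_v$, it outputs $h_v(x)$.
\item \emph{Release.} Given distinct tags $x_1,\dots,x_r$ and signs $y_1,\dots,y_r$, it outputs $P_v$ if $\sum_j y_jh_v(x_j)\le ar/2$ and $y_j=c(x_j)$ for every $j$ with $x_j\in A(P_v)$.
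\end{itemize}
The header $\pi$ contains the index $i$, an obfuscation of every $\Pi_v$, and the string $k\oplus P_{\mathrm{out}}[0]$, where $\mathrm{out}$ is the output node. It also contains routes $(I,\,P_v\oplus\bigoplus_{p\in I}P_p[v])$ for every node $v$, with the sets $I$ chosen as in the proof of Lemma~\ref{lem:reduce}. Before obfuscation, the programs and all their variants below are padded to a common size $\poly(q)$, which does not depend on $L$.

The concept equals $c(x)$ on $(\pi,x)$ and $+1$ on all other headers. Our class $\cK_n$ consists of all concepts that can be generated in this way from some $i$ and $w$ with $\Phi_i(w)=1$, and for which
\begin{equation}\label{eq:bounded}
|S_v(x)|\le2\sqrt{nq}\qquad\text{for all checkpoints $v$ and all $x$.}
\end{equation}
By Hoeffding's inequality, \eqref{eq:bounded} fails with probability at most $N2^{n+1}e^{-2n}$.

\paragraph{Analysis.}
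The theorem follows from an upper bound for weak learning and a reduction for strong learning.
\begin{lemma}\label{lem:weak2}
There is a constant $b$, independent of $d$, such that if $L$ is a sufficiently large polynomial, then $(\cK_n)$ has an efficient learner with advantage $\gamma=\Theta(1/(n\sqrt T))$ and depth $\Delta=Ln^b$.
\end{lemma}
\begin{lemma}\label{lem:reduce2}
If $(\cK_n)$ has an efficient learner $\cA$ with error $0.49$ and depth $\Delta_\cA$, then for all large $n$, the $TL$-fold iterate of $f_n$ has a circuit of size $\poly(n)$ and depth $\Delta_\cA+O(\ln n)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
By Lemma~\ref{lem:reduce2} and (A2), we have $\Delta_\cA\ge TL/2=\Delta n^{d-b}/2$ for infinitely many $n$. Since $\gamma^{-2}=\Theta(n^{d+2})$, it suffices to choose $d$ with $d-b>(d+2)(1-\alpha/2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weak2}]
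We give an $(r,a/(8B))$-core. This suffices, as $a/B=\Theta(1/\sqrt{nN})=\Theta(1/(n\sqrt T))$.
\begin{enumerate}
\item Submit the labeled sample as a release query to all $N$ programs. Also read the secrets of the true literals from their routes.
\item For all stages in parallel, start from the released secrets of the stage's checkpoints and follow the routes in order, up to the checkpoints of the next stage or the output node. A route $(I,\tau)$ of $v$ yields $P_v$ once the secrets of all nodes in $I$ are known.
\item If $P_{\mathrm{out}}$ was found, recover $k$ and list the hypothesis $c$. For each checkpoint $v$ whose secret was found, list the $2B$ hypotheses $\sign(h_v(x)-\zeta)$, where $\zeta\in\{-B+\frac12,-B+\frac32,\dots,B-\frac12\}$. These are evaluated by hint queries.
\end{enumerate}
Every secret found is correct. By Hoeffding's inequality and $|h_v|\le2q$, the sample mean of $c\,h_v$ is within $a/4$ of its mean under $\cD'$ for every checkpoint, except with probability $2N\exp(-ra^2/(128q^2))=o(1)$. With probability at least $0.7$, this holds and the tags are distinct.

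If all true checkpoints are released, the last stage yields $P_{\mathrm{out}}$, and $c$ is in the list. Otherwise, take a true checkpoint $v$ that is not released, in the earliest stage that has one. Either $v$ is a true literal, or all true checkpoints of the previous stage are released. In both cases $P_v$ is found. The labels of the sample are correct, so $\Pi_v$ refused because the sample mean of $c\,h_v$ exceeds $a/2$. Its mean under $\cD'$ is therefore at least $a/4$. By~\eqref{eq:bounded}, $h_v(x)$ is an integer in $[-B,B]$, so the average of $\sign(h_v(x)-\zeta)$ over $\zeta$ is $h_v(x)/B$. Some listed hypothesis thus has correlation at least $a/(4B)$ with $c$, which means error at most $1/2-a/(8B)$.

Steps 1 and 3 have depth $\poly(q)$, independently of $L$, and we choose $L$ larger than this. In step 2, a stage has $Ln^{O(1)}$ nodes, each handled in depth $n^{O(1)}$, with exponents independent of $d$. Lemma~\ref{lem:core} adds only $\polylog(n)$ to the depth.
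\end{proof}

\paragraph{Accepted Queries Reveal the Secret.}
For the proof of Lemma~\ref{lem:reduce2}, call $(k,g,\Gamma)$ \emph{typical} if $\Gamma$ is good and
\begin{equation}\label{eq:norm}
\Big\|\frac1r\sum_{j=1}^rZ_v(x_j)\Big\|_2\le6\sqrt n\qquad\text{for all checkpoints $v$ and all distinct $x_1,\dots,x_r$.}
\end{equation}
This fails with negligible probability. Indeed, for fixed $k$, $v$ and $x_1,\dots,x_r$, the vectors $Z_v(x_j)$ are independent and uniform. Their mean has inner product more than $3\sqrt n$ with a fixed unit vector with probability at most $e^{-9nr/2}$. The unit sphere has a $1/2$-net of size $5^{q^2}$, and the norm of a vector is at most twice its largest inner product with the net. So~\eqref{eq:norm} fails with probability at most $N2^{nr}5^{q^2}e^{-9nr/2}$, which is negligible as $r\ge q^2$.

\begin{lemma}\label{lem:extract}
For each checkpoint $v$, there is a circuit of size $\poly(q)$, constructed from $k$, $g$ and $\Gamma$ alone, with the following property. If $(k,g,\Gamma)$ is typical, it maps every query on which $\Pi_v$ does not output $\bot$ to a list containing $P_v$.
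\end{lemma}
\begin{proof}
An accepted hint query contains $P_v$. Consider an accepted release query. Using $k$, the circuit finds the indices $j$ with $y_j\ne c(x_j)$. Their tags all avoid $A(P_v)$. If there are at least $r_0$ of them, the decoder of Lemma~\ref{lem:avoid} lists $P_v$.

Otherwise, $|h_v|\le2q$ gives $\sum_jc(x_j)h_v(x_j)\le ar/2+4qr_0\le3ar/4$. For $V=\frac1r\sum_jZ_v(x_j)$, this says that $\sum_{u\in G(P_v)}V_u\le-a/4$. The circuit computes
\[
U=\{u\in\F_q^2:|V_u|\ge a/(8q)\}.
\]
By~\eqref{eq:norm}, we have $\sqrt{|U|}\le48\sqrt n\,q/a$. The points of $G(P_v)\setminus U$ contribute at most $a/8$ in absolute value, so $\sum_{u\in G(P_v)\cap U}|V_u|\ge a/8$. Cauchy--Schwarz and~\eqref{eq:norm} now give $|G(P_v)\cap U|\ge a^2/(2304n)$. Since $a^3/q=\Theta(N^{9/2})$ and $\kappa n^{3/2}=2n^{7/2}$, it follows for large $n$ that
\[
|G(P_v)\cap U|>\kappa\sqrt{|U|}.
\]
By Lemma~\ref{lem:sudan} in Appendix~\ref{app:decode}, all strings with this property can be listed from $U$.
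\end{proof}

\paragraph{Hiding the Test Label.}
\begin{proof}[Proof of Lemma~\ref{lem:reduce2}]
Given $i$ and $w$, generate a header $\pi$ as above and run $\cA$ on examples $(\pi,x)$ with uniform tags and labels $c(x)$. Only the routes of the literals depend on $w$. We verify the error bounds of Lemma~\ref{lem:fix}, and then apply it to all $n$ functions $\Phi_i$.

If $\Phi_i(w)=1$, the concept belongs to $\cK_n$ unless~\eqref{eq:bounded} fails. So $\cA$ errs with probability at most $0.49+o(1)$.

Now let $\Phi_i(w)=0$. We make polynomially many changes to the experiment, each with a negligible effect on the error probability. As security is non-uniform, one negligible bound covers all the changes and all $i$ and $w$. Go through the false nodes $v$ in increasing order. Each route of $v$ contains a pad of a false parent, which has already been made uniform and occurs nowhere else. So the routes of $v$ are independent of $P_v$. We do the following.
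\begin{enumerate}
\item If $v$ is a checkpoint, replace $\Pi_v$ by a program that stores $\chi_v=\chi(P_v)$ instead of $P_v$. It applies Lemma~\ref{lem:extract} to its query and searches the list for a $P$ with $\chi(P)=\chi_v$. If there is none, it outputs $\bot$. Otherwise, it runs $\Pi_v$ with $P$ in place of $P_v$. Since $\chi$ is injective, the two programs are equivalent for typical $(k,g,\Gamma)$, and their obfuscations are indistinguishable.
\item The secret $P_v$ now occurs only through its check and its pads. Replace these by uniform strings.
\item If $v$ is a checkpoint, the uniform string $\chi_v$ is outside the image of $\chi$ except with probability $2^{-n^2}$. The program then always outputs $\bot$. Replace it by a fixed program that does so.
\end{enumerate}
The output node is false, so $k\oplus P_{\mathrm{out}}[0]$ has become an independent uniform string. The key $k$ now occurs only in the labels and in the programs of the true checkpoints.

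Let $x^*$ be the test tag. With probability at least $1-N\rho-o(1)=0.999-o(1)$, it differs from all training tags and lies in $A(P_v)$ for no true checkpoint $v$. This event does not depend on $k$. Condition on any outcome of the tags, $\Gamma$, $g$ and the secrets for which it holds. The program of a true checkpoint $v$ never checks a label at $x^*$. It is therefore equivalent to a program that stores the key punctured at $x^*$ and the number $h_v(x^*)$ in place of $k$, and we obfuscate that program instead. The training labels can also be computed from the punctured key. Hence we may replace $\Psi_k(x^*)$ by a uniform string.

The label $c(x^*)$ is now uniform, and the input to $\cA$ depends on it only through the values $h_v(x^*)$. Given $c(x^*)$, these are independent of each other and of everything else, and each is distributed as $c(x^*)a+S$, where $S$ is a sum of $q$ uniform signs. We bound the distance between the two cases using the Hellinger metric $H(p,p')=\|\sqrt p-\sqrt{p'}\|_2$. With $p_j=\binom qj2^{-q}$,
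\[
H(S,S+2)^2\le\sum_{j=0}^{q+1}\frac{(p_j-p_{j-1})^2}{p_j+p_{j-1}}
=\sum_{j=0}^{q+1}\binom{q+1}{j}2^{-q}\,\frac{(q+1-2j)^2}{(q+1)^2}=\frac2{q+1}.
\]
The triangle inequality gives $H(S-a,S+a)^2\le2a^2/q$. Since $H^2$ is subadditive over products and $H$ bounds the total variation distance, the two cases are at distance at most $a\sqrt{2N/q}<0.002$. Thus $\cA$ errs in the original experiment with probability at least $0.999\cdot0.998/2-o(1)>0.494$.
\end{proof}

\section{Conclusion}
We showed that parallelizing boosting is exactly as hard as parallelizing all efficient learning of shallow concepts. Under (A1) and (A2), the factor $\gamma^{-2}$ by which AdaBoost multiplies the training time cannot be polynomially improved by any algorithm of polynomial size.

Our classes are built from cryptography, and our results do not decide the parallel complexity of any natural class. It would also be interesting to know whether the exponent $2$ in Theorem~\ref{thm:tight} can be reached without obfuscation.

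\appendix
\section{Decoding From Avoidance}\label{app:decode}
We start with Sudan's algorithm~\cite{sudan}, presented in a form that makes its low depth evident.
\begin{lemma}\label{lem:sudan}
Let $q\ge\kappa$ be prime. There is a circuit of size $\poly(q)$ and depth $\polylog(q)$ that, given $U\subseteq\F_q^2$, outputs a list containing every $P\in\{0,1\}^\kappa$ with $|G(P)\cap U|>\kappa\sqrt{|U|}$.
\end{lemma}
\begin{proof}
Let $D=\lfloor\sqrt{|U|}\rfloor$. Since $(D+1)^2>|U|$, some nonzero polynomial $Q(X,Y)$ of degree at most $D$ in each variable vanishes on $U$. Finding it means solving a homogeneous linear system over $\F_q$, which takes size $\poly(q)$ and depth $\polylog(q)$~\cite{bgh,mulmuley}.

Let $P$ be as in the lemma. Then $Q(X,P(X))$ has degree at most $D\kappa<|G(P)\cap U|\le q$, so it is the zero polynomial. Let $Q_i$ be the $i$-th derivative of $Q$ in $Y$. As $D<q$, the derivative of order $\deg_YQ$ is a nonzero polynomial in $X$ alone. So for some $i<D$, we have $Q_i(X,P(X))=0$ and $Q_{i+1}(X,P(X))\ne0$. The latter has degree less than $q$, and hence is nonzero at some $t\in\F_q$.

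Starting from the constant $\tilde P=P(t)$, apply Newton's iteration
\[
\tilde P\leftarrow\tilde P-Q_i(X,\tilde P)/Q_{i+1}(X,\tilde P)\pmod{(X-t)^\kappa}.
\]
The denominator is a unit. By Taylor expansion, each step doubles the power of $X-t$ modulo which $\tilde P$ equals $P$. So $\lceil\log_2\kappa\rceil$ steps yield $P$, and each has depth $\polylog(q)$. The circuit tries all of the at most $q^3$ triples $(i,t,P(t))$ in parallel and keeps the results that have $0/1$ coefficients.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:avoid}]
Let $\delta$ be the power of two with $\rho/(2q)<\delta\le\rho/q$. Set $K=3\lambda/\delta$ and $r_0=\lceil6\delta^{-1}\ln q\rceil$. We let each set $\Gamma(x)$ contain every point of $\F_q^2$ independently with probability $\delta$, and we make the sets $r_0$-wise independent. To do so, evaluate a uniform polynomial of degree less than $r_0$ at $x$, over a binary field whose elements have $\lambda+q^2\log_2(1/\delta)$ bits. Assign a block of $\log_2(1/\delta)$ bits of the result to each point, and include the point if its block is zero. This takes size $\poly(q)$ and depth $\polylog(q)$. The first property holds because $|G(P)|\delta\le\rho$.

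The probability that some $r_0$ distinct strings leave some $K$ points uncovered by their sets $\Gamma(x)$ is at most
\[
2^{\lambda r_0}\,q^{2K}\,e^{-\delta r_0K}\le e^{-\delta r_0K/3}\le2^{-\lambda}.
\]
Suppose this does not happen. The decoder computes the set $U$ of points that its input leaves uncovered and applies Lemma~\ref{lem:sudan}. If $A(P)$ contains none of the strings, then $G(P)\subseteq U$. Moreover, $\kappa\sqrt{|U|}<\kappa\sqrt{6\lambda q/\rho}<q=|G(P)|$, so $P$ is listed.
\end{proof}

\section{From a Core to a Weak Learner}\label{app:core}
\begin{proof}[Proof of Lemma~\ref{lem:core}]
Let $J=2|z|+2$ be the number of constants and literals of $z$. Set $\phi=1/(40r^2)$ and $K=\lceil100\ln(100J)\rceil$. The learner uses three independent batches of examples.
\begin{enumerate}
\item Draw $K\lceil\phi^{-1}\ln(100K/\phi)\rceil$ examples and read $\pi$ from one that is labeled $1$. Let $Y$ be the set of tags that occur at least $K$ times with header $\pi$. For each tag in $Y$, fit a constant or literal to its first $K$ examples.
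\item Draw $400r$ examples, and run the core on the first $r$ of them that lie in $W=\{(\pi,x,z):x\notin Y\}$. Extend each listed hypothesis outside $W$ by using the fitted functions on $Y$ and predicting $0$ on other headers. These hypotheses and the two constant functions are the \emph{candidates}. If a required example is missing in either step, only the constants are candidates.
\item Use the third batch to estimate the errors of all candidates to within $\theta/20$, except with probability $\theta/10$. Predict with the candidate whose estimate is smallest.
\end{enumerate}
The size and depth are as claimed, since the core is evaluated on all points in parallel.

One of the constants always has error at most $1/2$. We show that with probability at least $1/2$, some candidate has error at most $1/2-\theta$. The error of the learner is then at most $1/2-\theta/2+\theta/10+\theta/10\le1/2-\theta/4$.

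If the label $1$ has probability at most $1/4$, the constant $0$ suffices. Otherwise, $\pi$ is found with probability at least $0.99$. There are at most $1/\phi$ tags that have probability at least $\phi$ together with the header $\pi$. Splitting the first batch into $K$ equal parts shows that all of them are in $Y$ with probability at least $0.99$.

Given the headers and tags of the first batch, the function fitted to a tag has expected error at most $1/100+Je^{-K/100}\le0.02$ conditioned on that tag. By Markov's inequality, with probability at least $0.9$, the fitted functions err on at most a $0.2$ fraction of the mass with header $\pi$ and tag in $Y$.

Suppose these three events hold. If $\cD(W)\le1/4$, replace the core's list by any hypothesis: its extension has error at most $0.45\le1/2-\theta$. To cover this case, we always include the extension of the constant $0$ among the candidates once $\pi$ is found, even if the second batch has too few examples in $W$.

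If $\cD(W)>1/4$, let $\cD'$ be $\cD$ conditioned on $W$. Every tag has probability at most $4\phi=1/(10r^2)$ under $\cD'$. By Markov's inequality, the second batch contains $r$ examples in $W$ with probability at least $0.99$, and these are independent draws from $\cD'$. With probability at least $0.7$, the core lists a hypothesis with error at most $1/2-\theta$ under $\cD'$. Its extension has error at most $\max\{0.2,1/2-\theta\}=1/2-\theta$ under $\cD$. The total failure probability is at most $0.01+0.01+0.1+0.01+0.3<1/2$.
\end{proof}

\end{document}
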